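# A Local Proof that the Kernel Stein Discrepancy Flow Has No Exponential Decay Near Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein gradient flow of the squared Kernel Stein Discrepancy (KSD) gives a deterministic method to sample from a distribution $\pi\propto e^{-V}$ on $\mathbb R^d$. Korba, Aubin-Frankowski, Majewski and Ablin (2021) proved by spectral theory that this flow has no exponential decay near equilibrium: the Hessian of its objective at $\pi$ is not coercive. We give a proof that uses only the fundamental theorem of calculus and the Cauchy–Schwarz inequality. For a perturbation supported in a small ball, the Rayleigh quotient of the Hessian is at most a constant times the mass of the ball. The original hypotheses that $\nabla V$ is Lipschitz and that the Langevin generator has a discrete spectrum are not needed.

## 1. Introduction

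Bayesian inference often requires samples from a distribution $\pi\propto e^{-V}$ on $\mathbb R^d$ whose normalization constant is unknown. One way to produce them is to move a measure $\mu$ so as to decrease a dissimilarity between $\mu$ and $\pi$. The Kernel Stein Discrepancy (Liu et al., 2016; Chwialkowski et al., 2016; Gorham & Mackey, 2017) suits this purpose, because it depends on $\pi$ only through the score $s=-\nabla V$. Given a positive semi-definite kernel $k$, the objective is

$$
\mathcal F(\mu)=\tfrac12\,\mathrm{KSD}^2(\mu|\pi)=\frac12\iint k_\pi(x,y)\,d\mu(x)\,d\mu(y),\tag{1}
$$

with the Stein kernel

$$
k_\pi(x,y)=s(x)^\top s(y)\,k(x,y)+s(x)^\top\nabla_2k(x,y)+s(y)^\top\nabla_1k(x,y)+\nabla_1\!\cdot\!\nabla_2k(x,y).\tag{2}
$$

Korba et al. (2021) studied the Wasserstein gradient flow of $\mathcal F$ and its particle version, KSD Descent. Their main theorem (Theorem 7) assumes that $V\in C^2(\mathbb R^d)$, that $\nabla V$ is Lipschitz, and that $\mathcal L_\pi=-\Delta+\langle\nabla V,\nabla\rangle$ has a discrete spectrum. It concludes that *exponential decay near equilibrium*, defined as a positive lower bound on the Wasserstein Hessian of $\mathcal F$ at $\pi$, fails. We give a short proof of this theorem.

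**Related works.** The only earlier proof we know is the original one. It expresses the Hessian through $\mathcal L_\pi$, constructs a self-adjoint extension of this operator, and shows that coercivity would give it a bounded inverse on centered functions. The min-max principle then bounds the eigenvalues of the inverse by those of a trace-class operator. A contradiction follows from conjugating $\mathcal L_\pi$ to a Schrödinger operator, comparing it with the harmonic oscillator, and counting Hermite polynomials.

That proof builds on Duncan et al. (2023), who obtained the analogous result for Stein Variational Gradient Descent (SVGD). The idea that a regular kernel yields a compact operator, and so obstructs coercivity, comes from their work. The integral formula for the Hessian used below is also known. It follows from Korba et al. (2021, Proposition 3), who adapt a computation of Arbel et al. (2019) for the Maximum Mean Discrepancy (MMD); see Yamamoto et al. (2025) for general functionals.

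Later work treats neighboring questions. Carrillo et al. (2024) give kernels for which the Stein-log-Sobolev inequality of SVGD holds, and others for which it fails. For MMD flows on the torus, Chizat et al. (2026) prove exponential convergence for the Coulomb kernel and local polynomial rates for smoother kernels. Lin & Rigollet (2026) construct slowly decaying solutions for uniform targets through Laplace eigenfunctions. Rosenzweig et al. (2026) rule out global Polyak–Łojasiewicz inequalities for energy kernels through translations and high-frequency perturbations.

**Contributions.** We test the Hessian on a function supported in a small ball. This is a classical way to refute a functional inequality, and our observation is that here it replaces the entire spectral argument. The proof starts from the definition of the Hessian. It involves no operator, compact or otherwise, no eigenvalue and no integration by parts. It also removes the Lipschitz and spectral hypotheses.

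Section 2 fixes the setting. The complete proof occupies Sections 3.1 and 3.2. Section 3.3 and the appendix examine the assumptions and are not used in that proof.

## 2. Background

This section lists our assumptions and compares them with those of Korba et al. (2021).

### 2.1. Notations

We write $C_c^\infty(\mathbb R^d)$ for the smooth compactly supported functions, $\mathcal P_2(\mathbb R^d)$ for the probability measures with finite second moment, and $T_\#\mu$ for the image of $\mu$ under a map $T$. The Hessian matrix of a function $u$ is $Hu$. A kernel $h$ is of class $C^{l,l}$ if its partial derivatives of order at most $l$ in each of its two arguments exist and are continuous. Its gradients in the two arguments are $\nabla_1h$ and $\nabla_2h$, and $\nabla_1\nabla_2h$ is the matrix $(\partial_{x_i}\partial_{y_j}h)_{i,j}$. Balls are closed and have positive radius.

### 2.2. Kernel Stein Discrepancy

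The Stein kernel is symmetric and positive semi-definite (Liu et al., 2016; Chwialkowski et al., 2016). In particular,

$$
|k_\pi(x,y)|\le\sqrt{k_\pi(x,x)}\,\sqrt{k_\pi(y,y)}.\tag{3}
$$

We work under two assumptions.

- **(H₁)** $V\in C^2(\mathbb R^d)$, $k\in C^{2,2}$, and $\int\sqrt{k_\pi(x,x)}\,d\pi(x)<\infty$.
- **(H₂)** The Stein identity holds: $\int k_\pi(x,y)\,d\pi(y)=0$ for every $x\in\mathbb R^d$.

By (2), Assumption (H₁) gives $k_\pi\in C^{1,1}$.

Both assumptions belong to the setting of Korba et al. (2021). They take $k\in C^{3,3}$, $s\in C^2$ and $\pi\in\mathcal P_2(\mathbb R^d)$ throughout. Their Theorem 7 rests on their Corollary 4, which uses the Stein identity and their Assumptions (A₁), (A₃) and (A₄). The last of these requires $\int k_\pi(x,x)\,d\mu(x)<\infty$ for every $\mu\in\mathcal P_2(\mathbb R^d)$, and so implies the integrability in (H₁).

## 3. Curvature of the KSD at equilibrium

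We first compute the Hessian of $\mathcal F$ at $\pi$, and then bound it on small balls.

### 3.1. The Hessian at the target

**Definition 1** (Korba et al., 2021, Definition 1). For $\psi\in C_c^\infty(\mathbb R^d)$ and $t\in[0,1]$, let $\rho_t=(I+t\nabla\psi)_\#\pi$, and set

$$
\operatorname{Hess}_\pi\mathcal F(\psi,\psi)=\frac{d^2}{dt^2}\Big|_{t=0}\mathcal F(\rho_t).
$$

**Proposition 1.** Under (H₁) and (H₂), this derivative exists, and

$$
\operatorname{Hess}_\pi\mathcal F(\psi,\psi)=\iint\nabla\psi(x)^\top\,\nabla_1\nabla_2k_\pi(x,y)\,\nabla\psi(y)\,d\pi(x)\,d\pi(y).\tag{4}
$$

*Proof.* For $a,b\in[0,1]$, write $x_a=x+a\nabla\psi(x)$ and $y_b=y+b\nabla\psi(y)$, and define

$$
\begin{aligned}
g(a,b)&=\iint k_\pi(x_a,y_b)\,d\pi(x)\,d\pi(y),\\
G(a,b)&=\iint\nabla\psi(x)^\top\,\nabla_1\nabla_2k_\pi(x_a,y_b)\,\nabla\psi(y)\,d\pi(x)\,d\pi(y).
\end{aligned}
$$

The first integral converges absolutely by (3) and (H₁), because $x_a=x$ outside a compact set. The second has a continuous, compactly supported integrand, so $G$ is continuous. Both $g$ and $G$ are symmetric.

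The second integrand is $\partial_a\partial_b$ of the first. Integrating it over $(a,b)\in[0,t]^2$, and then over $(x,y)$, gives

$$
g(t,t)-2g(t,0)+g(0,0)=2\int_0^t\!\!\int_0^aG(a,b)\,db\,da.\tag{5}
$$

Now $g(t,t)=2\mathcal F(\rho_t)$, while $g(t,0)=g(0,0)=0$ by (H₂). Hence

$$
\frac{d}{dt}\mathcal F(\rho_t)=\int_0^tG(t,b)\,db=t\,G(0,0)+o(t),
$$

so the second derivative at $0$ is $G(0,0)$. ∎

### 3.2. Absence of exponential decay

**Definition 2** (Korba et al., 2021, Definition 2). *Exponential decay near equilibrium* means that some $\lambda>0$ satisfies

$$
\operatorname{Hess}_\pi\mathcal F(\psi,\psi)\ge\lambda\,\|\nabla\psi\|^2_{L^2(\pi)}\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^d).\tag{6}
$$

**Theorem 2.** Under (H₁) and (H₂), exponential decay near equilibrium fails.

*Proof.* Let $M$ be the maximum of $\|\nabla_1\nabla_2k_\pi(x,y)\|_{op}$ over $\|x\|,\|y\|\le1$. Take any nonzero $\psi\in C_c^\infty(\mathbb R^d)$ supported in the ball $B_r$ of center $0$ and radius $r\le1$. By (4) and the Cauchy–Schwarz inequality,

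$$
\operatorname{Hess}_\pi\mathcal F(\psi,\psi)\le M\Big(\int_{B_r}\|\nabla\psi\|\,d\pi\Big)^2\le M\,\pi(B_r)\,\|\nabla\psi\|^2_{L^2(\pi)}.\tag{7}
$$

Since $\pi$ has a positive density, $\|\nabla\psi\|_{L^2(\pi)}>0$. Thus (6) would force $\lambda\le M\pi(B_r)$ for every $r\in(0,1]$. This is impossible, because $\pi(B_r)\to0$ as $r\to0$. ∎

By Section 2.2, Theorem 2 contains Theorem 7 of Korba et al. (2021), in every dimension and with no assumption on the Lipschitz continuity of $\nabla V$ or on the spectrum of $\mathcal L_\pi$.

### 3.3. Role of the assumptions

Korba et al. (2021) use the Stein identity as a standing fact and do not list it among (A₁)–(A₄). The conclusion also follows from their listed assumptions alone. In the next statement, (i) is part of their (A₁) and (ii) is their (A₄).

**Proposition 3.** Let $k\in C^{3,3}$, $s\in C^2$ and $\pi\in\mathcal P_2(\mathbb R^d)$. Suppose that

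- (i) for some $L\in L^1(\pi)$ and every $y$, the map $x\mapsto\nabla_1k_\pi(x,y)$ is $L(y)$-Lipschitz;
- (ii) $\int k_\pi(x,x)\,d\mu(x)<\infty$ for every $\mu\in\mathcal P_2(\mathbb R^d)$.

Then exponential decay near equilibrium fails, whether or not (H₂) holds.

Appendix A.1 gives the proof, which only moves the center of the ball in (7).

**Remark 1.** Some condition on the kernel beyond smoothness is necessary. Take $d=1$, $\pi=\mathcal N(0,1)$ and $k(x,y)=f(x)f(y)$, where $f(x)=e^{x^2/2}\int_0^xw^2e^{-w^2/2}\,dw$. Then $k_\pi(x,y)=x^2y^2$ and $\mathcal F(\mu)=\frac12\big(\int x^2d\mu\big)^2$, so (6) holds with $\lambda=2$. This kernel violates both (H₂) and (ii).

The spectral argument of Korba et al. (2021) is carried out on the quadratic form

$$
Q_h(\psi)=\iint\mathcal L_\pi\psi(x)\,h(x,y)\,\mathcal L_\pi\psi(y)\,d\pi(x)\,d\pi(y),
$$

which equals the Hessian when $h=k_\pi$. This form also makes sense for non-differentiable $h$. Such kernels lie outside the setting of their theorem, but small balls handle them too. Here $\mathcal L_\pi$ is only a differential expression acting on test functions.

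**Proposition 4.** Let $\nabla V$ be Lipschitz, and let $h$ be a measurable positive semi-definite kernel with $\int h(x,x)\,d\pi(x)<\infty$. Then no $\lambda>0$ satisfies $Q_h(\psi)\ge\lambda\|\nabla\psi\|_{L^2(\pi)}^2$ for all $\psi\in C_c^\infty(\mathbb R^d)$.

Appendix A.2 derives this from the divergence of the harmonic series.

**Discussion.** At equilibrium, the Hessian of $\mathcal F$ sees only pairs of displaced particles. Moving a mass $m$ at unit speed inside a fixed ball therefore contributes $O(m^2)$ to the Hessian, but $m$ to the squared Wasserstein speed. This mechanism is not specific to Stein kernels. If $k_\pi$ is replaced by any positive semi-definite $h\in C^{1,1}$ with $\int\sqrt{h(x,x)}\,d\pi<\infty$, the left side of (5) is by definition $\mathrm{MMD}_h^2(\rho_t,\pi)$. Theorem 2 thus holds for $\frac12\mathrm{MMD}_h^2(\cdot,\pi)$ with the same proof. Like the original theorem, these results concern the uniform bound (6), and do not exclude fast convergence from particular initializations.

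## A. Proofs of the additional results

### A.1. Proof of Proposition 3

The hypotheses imply (H₁), so $u(x)=\int k_\pi(x,y)\,d\pi(y)$ is well defined.

*The function $u$ is $C^2$.* The kernel $k_\pi$ is $C^{2,2}$. By (i), its second derivatives in $x$ are bounded by $L(y)$. Taylor's formula along the coordinate vector $e_i$ then gives

$$
|\partial_{x_i}k_\pi(x,y)|\le|k_\pi(x+e_i,y)|+|k_\pi(x,y)|+L(y)/2.
$$

By (3), these bounds are dominated by a $\pi$-integrable function of $y$, locally uniformly in $x$. Dominated convergence yields $u\in C^2(\mathbb R^d)$.

*The function $u$ grows at most linearly.* By (3), it suffices to show that $k_\pi(x,x)\le C(1+\|x\|^2)$ for some $C$. Otherwise there are points $z_n$ with $k_\pi(z_n,z_n)\ge2^n(1+\|z_n\|^2)$. The probability measure proportional to $\sum_{n\ge1}2^{-n}(1+\|z_n\|^2)^{-1}\delta_{z_n}$ then lies in $\mathcal P_2(\mathbb R^d)$ and violates (ii).

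*Conclusion.* Fix $\varepsilon>0$. The function $u(x)-\varepsilon\|x\|^2/2$ attains its maximum at some point $z$, where $Hu(z)\preceq\varepsilon I$. Hence $Hu\preceq2\varepsilon I$ on the ball $B(z,r)$ for all small $r\le1$.

Identity (5) did not use (H₂), and $g(t,0)=\int u(x+t\nabla\psi(x))\,d\pi(x)$. Differentiating (5) twice at $0$ gives

$$
\operatorname{Hess}_\pi\mathcal F(\psi,\psi)=G(0,0)+\int\nabla\psi^\top Hu\,\nabla\psi\,d\pi.
$$

Let $M_z$ be the maximum of $\|\nabla_1\nabla_2k_\pi\|_{op}$ on $B(z,1)\times B(z,1)$. For nonzero $\psi$ supported in $B(z,r)$, we bound $G(0,0)$ as in (7) and obtain

$$
\operatorname{Hess}_\pi\mathcal F(\psi,\psi)\le\big(M_z\,\pi(B(z,r))+2\varepsilon\big)\,\|\nabla\psi\|^2_{L^2(\pi)}.
$$

Letting $r\to0$ shows that (6) forces $\lambda\le2\varepsilon$. Since $\varepsilon$ is arbitrary, no $\lambda>0$ satisfies (6). ∎

### A.2. Proof of Proposition 4

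For $n\ge1$, let $D_n$ be the ball of center $\sqrt n\,e_1$ and radius $r_n=1/(8\sqrt n)$. These balls are pairwise disjoint, since

$$
\sqrt{n+1}-\sqrt n>\frac1{3\sqrt n}>r_n+r_{n+1}.
$$

Fix a nonzero $\phi\in C_c^\infty(\mathbb R^d)$ supported in the unit ball, and set $\psi_n(x)=r_n\,\phi\big((x-\sqrt n\,e_1)/r_n\big)$. Below, $c$ and $C$ denote positive constants that do not depend on $n$.

Since $\nabla V$ is Lipschitz, $\|\nabla V\|\le C\sqrt n$ on $D_n$. Thus $V$ oscillates by at most $C$ on $D_n$, and the density of $\pi$ varies there by at most a constant factor. It follows that

$$
|\mathcal L_\pi\psi_n|\le C\sqrt n\;\mathbf 1_{D_n},\qquad\|\nabla\psi_n\|^2_{L^2(\pi)}\ge c\,\pi(D_n).
$$

Inequality (3) for $h$ and the Cauchy–Schwarz inequality give

$$
Q_h(\psi_n)\le Cn\Big(\int_{D_n}\sqrt{h(x,x)}\,d\pi(x)\Big)^2\le Cn\,\pi(D_n)\int_{D_n}h(x,x)\,d\pi(x).
$$

If the lower bound held with some $\lambda>0$, we would have $\int_{D_n}h(x,x)\,d\pi(x)\ge c\lambda/n$ for every $n$. Summing over the disjoint balls contradicts $\int h(x,x)\,d\pi(x)<\infty$. ∎
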